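# A Short Proof of Consistency for Offline Policy Optimization with Eligible Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Policies learned from logged data are often chosen by maximizing an importance weighted estimate of the return. Liu, Flet-Berliac and Brunskill (2022) support their POELA algorithm with a consistency theorem for one such objective, which combines truncation, self-normalization and a variance penalty. We give a simpler proof, consisting of one deterministic inequality and the law of large numbers. It removes one of their hypotheses and strengthens convergence in probability to eventual exact optimality, almost surely. The same inequality covers the renormalized policies that POELA optimizes. We also examine their accompanying claim that hard eligibility constraints eventually have no effect. We prove it for bounded Euclidean context spaces and give a counterexample on an unbounded one.

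## 1 Introduction

Importance sampling (IS) is attractive for offline reinforcement learning because it needs neither a Markov assumption nor a model of the environment. Its weights can be heavy tailed, so practical methods truncate them, normalize them by their sum, and penalize the estimated variance. POELA (Liu et al., 2022) does all three. It also restricts the policy to *eligible actions*, meaning those logged at nearby contexts.

The end-to-end guarantee for this method is Theorem 3 of Liu et al., which we take as their main theorem:

> Suppose the policy class is finite and the truncation level $M$ satisfies $M\to\infty$ and $M/n\to0$ as the number $n$ of trajectories grows. Then the value of the policy maximizing the penalized objective converges in probability to the best value in the class.

Their proof takes the objective apart. It applies the mean square consistency theorem of Ionides (2008) to the numerator and again to the denominator. It then uses the continuous mapping theorem for the ratio, bounds the penalty separately, and converts uniform estimation error into regret. Eligible actions are treated by nearest neighbor convergence (Cover and Hart, 1967).

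We show that the objective can be handled in one piece. To select a best policy from a finite class, it suffices to know whether each score lies above or below a number $c$ just under the optimal value. This is a question about a sign, so the denominator can be cleared. What remains is an ordinary i.i.d. sum, up to errors from truncation and from the penalty, and a single tail sum of the weights controls both errors.

The resulting proof (Appendix A.1) uses no lemma, no theorem about IS estimators and no second moment calculation. It also shows that the condition $M/n\to0$ is unnecessary.

## 2 Offline Policy Optimization

A trajectory is $\tau=(x_h,a_h,r_h)_{h=1}^H$, with contexts in $\mathcal X$ and actions in $\mathcal A$. Contexts and rewards may depend on the whole history. The return $R=\sum_h r_h$ satisfies $|R|\le B:=HR_{\max}$.

A policy $\pi$ maps contexts to action distributions and has value $v^\pi=\mathbb E_\pi[R]$. Given a finite class $\Pi$, we write $v^\star=\max_{\pi\in\Pi}v^\pi$ and call $\pi\in\Pi$ *optimal* if $v^\pi=v^\star$.

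The dataset $\mathcal D$ consists of the first $n$ terms of an i.i.d. sequence of trajectories from a behavior policy $\mu$. Unmarked probabilities and expectations refer to $\mu$. We make the two standing assumptions of Liu et al. throughout.

**Assumption 1 (Overlap).** If $\pi\in\Pi$ and $\pi(a|x)>0$, then $\mu(a|x)>0$.

**Assumption 2 (No confounding).** Given the past, each action is drawn from the acting policy at the current context. The transition and reward kernels are the same for all policies.

These kernels cancel in the likelihood ratio of a trajectory, which is therefore $W=\prod_h \pi(a_h|x_h)/\mu(a_h|x_h)$. Thus, for bounded $f$,

$$\mathbb E[Wf(\tau)]=\mathbb E_\pi[f(\tau)],\qquad\text{and in particular}\qquad \mathbb E[W]=1,\quad \mathbb E[WR]=v^\pi. \tag{1}$$

Let $W_i$ and $R_i$ be the weight and return of trajectory $i$. Put $w_i=\min\{W_i,M\}$ and $S=\sum_{i=1}^n w_i$. For a fixed $\lambda\ge0$, the self-normalized truncated estimate and the objective of Liu et al. are

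$$\hat v=\frac1S\sum_i w_iR_i,\qquad J(\pi)=\hat v-\frac{\lambda}{S}\Big(\sum_i w_i^2(R_i-\hat v)^2\Big)^{1/2}. \tag{2}$$

When $S=0$ we set $\hat v=J=0$. As in their proof, $\hat\pi$ denotes a maximizer of $J$ over $\Pi$.

## 3 Related Work

The objective (2) extends the bandit objective of Swaminathan and Joachims (2015) and uses the variance estimate in Owen (2013). Truncated IS was analyzed by Ionides (2008) through its bias and variance, which is where the two conditions on $M$ originate. Liang et al. (2025, Proposition 5) use the same approach and conditions. Finite-sample guarantees exist for related objectives, including self-normalized confidence bounds (Kuzborskij et al., 2021) and clipped doubly robust estimates under uniform overlap (J. Liu et al., 2026). We know of no later proof of the theorem considered here.

Our ingredients are classical. Replacing a comparison of a ratio by a comparison of a linear form is the device of Fieller (1954). Splitting importance weights at a threshold to avoid moment assumptions is used by Chatterjee and Diaconis (2018, proof of Theorem 1.1). Theirs is the closest argument to ours, although their estimators have neither truncation nor a penalty. Our observation is that, once the denominator is cleared, one such split controls truncation, the penalty and the eligible action renormalization together.

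The covering argument in Lemma 1 is also standard. Related results appear in Cover and Hart (1967) and in work on missing mass in metric spaces (Berend and Kontorovich, 2012; Maurer, 2022). We prove the version we need.

## 4 Eligible Actions and Feasibility

Whenever eligible actions are involved, $\mathcal A$ is finite, $\mathcal X$ is a separable metric space, and $\delta>0$ is fixed. This includes the Euclidean, finite-action setting of Liu et al. The eligible set at step $h$ is

$$A_h(x)=\{a_h^{(j)}:\ j\le n,\ \operatorname{dist}(x,x_h^{(j)})\le\delta\}.$$

Liu et al. use these sets in two ways. Their *constrained program* maximizes $J$ over the feasible members of $\Pi$, namely those with

$$\pi\big(A_h(x_h^{(i)})\,\big|\,x_h^{(i)}\big)=1\qquad\text{for all } i\le n,\ h\le H. \tag{3}$$

Their *algorithm* instead scores and returns the renormalized policy

$$\pi^{\mathcal D}_h(a|x)=\frac{\pi(a|x)\,\mathbf 1\{a\in A_h(x)\}}{\pi(A_h(x)|x)}. \tag{4}$$

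Where the denominator vanishes, we leave $\pi$ unchanged.

Their consistency proof begins by identifying the solution of the constrained program with $\hat\pi$ for large $n$, because any fixed context is eventually covered. However, (3) concerns all logged contexts at once, and new isolated contexts can keep arriving. The identification can then fail.

**Example 1.** Let $H=1$, $\delta=1/2$ and $\mathcal X=\{1,2,\dots\}\subset\mathbb R$, with $\Pr(x\ge m)=1/m$. Let $\mathcal A=\{0,1\}$, $R=a$ and $\mu(1|x)=2^{-x}$. Take $\Pi=\{\pi_0,\pi_1\}$, where $\pi_a$ always plays $a$. Both assumptions hold, and both policies are Lipschitz. The policy $\pi_a$ is feasible exactly when every logged context has been logged with action $a$.

Put $m=\lceil\sqrt n\rceil$. With probability at least $1-(1-1/m)^n-n2^{-m}$, which tends to one, some context $x\ge m$ is logged and no such context is logged with action 1. In that event $\pi_1$ is infeasible.

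Now let $q_n(x)$ be the probability that $x$ is logged, but never with action 0. This event requires action 1 at the first visit, so $q_n(x)\le2^{-x}$. Also $q_n(x)\to0$, because the pair $(x,0)$ has positive probability. Dominated convergence gives $\sum_xq_n(x)\to0$.

Hence, with probability tending to one, $\pi_0$ is the only feasible policy. The constrained program then attains value 0, whereas $v^\star=1$.

## 5 Analysis

We first state the main theorem and then turn to the two uses of eligible actions. All proofs are in Appendix A.

**Theorem 1 (Consistency).** *Let $\Pi$ be finite and let $M\to\infty$. Almost surely, for all sufficiently large $n$, every optimal policy has a strictly larger score $J$ than every suboptimal policy. In particular, $v^{\hat\pi}\to v^\star$ almost surely and in probability.*

This contains Theorem 3 of Liu et al. It places no condition on $\mathcal X$ or $\mathcal A$. The level $M$ may be infinite. It may also depend on the data and the policy, provided it tends to infinity almost surely for each policy.

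Under the original conditions on $M$, even the law of large numbers can be avoided. Combining the sign comparison with Ionides's bound $w_i^2\le MW_i$ gives the original theorem in a finite-sample form.

**Proposition 1.** *Let $M<\infty$ be deterministic. Suppose $\Pi$ contains a suboptimal policy, and let $\Delta$ be the gap between $v^\star$ and the best suboptimal value. Writing $W^\pi$ for the weight of $\pi$,*

$$\Pr(v^{\hat\pi}<v^\star)\le\frac{4B}{\Delta}\sum_{\pi\in\Pi}\Big(\mathbb E(W^\pi-M)_++(1+\lambda)\sqrt{M/n}\Big).$$

For eligible actions we need coverage that holds uniformly on a set of high probability.

**Lemma 1 (Coverage).** *There are deterministic measurable sets $U_{h,K}\subseteq\mathcal X$ with $\Pr(x_h\in U_{h,K})\to1$ as $K\to\infty$, such that the following holds almost surely. For each integer $K$ and all sufficiently large $n$,*

$$\pi(A_h(x)|x)=1\qquad\text{for all }\pi\in\Pi,\ h\le H,\ x\in U_{h,K}.$$

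*If $\mathcal X$ is totally bounded, some $K$ has $\Pr(x_h\in U_{h,K})=1$ for all $h$.*

We can now say exactly when the constrained program is consistent. An infeasible program counts as a failure.

**Corollary 1 (Hard constraints).** *Let $\Pi$ be finite and let $M\to\infty$. The value attained by the constrained program converges to $v^\star$ in probability if and only if the probability that some optimal policy is feasible tends to one. If $\mathcal X$ is totally bounded, then almost surely every policy in $\Pi$ is eventually feasible, and the program eventually returns an optimal policy.*

Renormalization needs no boundedness. In particular, it succeeds in Example 1.

**Theorem 2 (Renormalized policies).** *Let $\Pi$ be finite and let $M\to\infty$. If $\tilde\pi$ maximizes $J$ over $\{\pi^{\mathcal D}:\pi\in\Pi\}$, then $v^{\tilde\pi}\to v^\star$ almost surely.*

For completeness, we also record the local weight bound of Liu et al. (their Theorem 1), which plays no role in consistency. The argument is theirs. We save one term by letting a sample witness its own action.

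**Proposition 2.** *Suppose $\pi$ satisfies (3) and $|\pi(a|x)-\pi(a|x')|\le L\operatorname{dist}(x,x')$ for all $a,x,x'$. Then, for all $i$ and $h$,*

$$\sum_{j:\ \operatorname{dist}(x_h^{(j)},x_h^{(i)})\le\delta}\frac{\pi(a_h^{(j)}|x_h^{(j)})}{\mu(a_h^{(j)}|x_h^{(j)})}\ \ge\ 1-(|\mathcal A|-1)L\delta.$$

## 6 Discussion & Conclusion

Consistency of the POELA objective rests on two facts: returns are bounded and importance weights are integrable. After the denominator is cleared, truncation, the variance penalty and renormalization together change the plain IS sum by $o(n)$. They therefore cannot reverse a comparison whose margin grows linearly in $n$. Hard constraints behave differently, because a single isolated sample can remove a policy from the class.

Like the original theorem, our results concern exact maximization over a finite class with a known behavior policy. They do not address the convergence of gradient ascent or the effect of estimating $\mu$.

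## A Proofs of Section 5

Section A.1 is the complete proof of the main theorem and depends only on Section 2. The remaining sections prove the supplementary results.

### A.1 Proof of Theorem 1

If every policy is optimal, there is nothing to prove. Otherwise choose $c<v^\star$ larger than every suboptimal value, and fix $\pi\in\Pi$. Clearing the denominator in (2) gives

$$S\,(J-c)=\sum_i w_i(R_i-c)-\lambda\Big(\sum_i w_i^2(R_i-\hat v)^2\Big)^{1/2}. \tag{5}$$

For a positive integer $K$, let $T=\sum_iW_i\mathbf 1\{W_i>K\}$. Once $M\ge K$, weights of size at most $K$ are not truncated. The other weights total $T$, so

$$\sum_i|w_i-W_i|\le T,\qquad\Big(\sum_iw_i^2\Big)^{1/2}\le K\sqrt n+T. \tag{6}$$

Since $R_i$, $c$ and $\hat v$ all lie in $[-B,B]$, it follows that

$$\Big|\frac{S(J-c)}n-\frac1n\sum_iW_i(R_i-c)\Big|\le2B\Big((1+\lambda)\frac Tn+\frac{\lambda K}{\sqrt n}\Big). \tag{7}$$

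By (1) and the strong law of large numbers, almost surely the average on the left tends to $v^\pi-c$, and $T/n\to\mathbb E[W\mathbf 1\{W>K\}]$ for every $K$. This expectation tends to zero as $K\to\infty$, because $W$ is integrable. Hence $S(J-c)/n\to v^\pi-c\ne0$ almost surely.

As $S\ge0$, the sign of $J(\pi)-c$ is eventually that of $v^\pi-c$. Since $\Pi$ is finite, eventually all optimal policies score above $c$ and all others score below it. ∎

### A.2 Proof of Proposition 1

Take $c=v^\star-\Delta/2$ and divide (5) by $n$. We have $\mathbb E[w_i^2]\le M\,\mathbb E[W_i]=M$. The first term on the right therefore has standard deviation at most $2B\sqrt{M/n}$, and its mean is within $2B\,\mathbb E(W-M)_+$ of $v^\pi-c$. By Jensen's inequality, the penalty term has expected absolute value at most $2B\lambda\sqrt{M/n}$. Thus

$$\mathbb E\Big|\frac{S(J-c)}n-(v^\pi-c)\Big|\le2B\Big(\mathbb E(W-M)_++(1+\lambda)\sqrt{M/n}\Big).$$

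If $J(\pi)-c$ does not have the sign of $v^\pi-c$, the deviation on the left is at least $\Delta/2$. Apply Markov's inequality and sum over $\Pi$. ∎

### A.3 Proof of Lemma 1

Cover $\mathcal X$ by countably many balls of radius $\delta/2$, using finitely many if $\mathcal X$ is totally bounded. Making them disjoint gives Borel cells $C_1,C_2,\dots$ of diameter at most $\delta$.

Call $(h,k,a)$ *possible* if $\Pr(x_h\in C_k,\ a_h=a)>0$. Let $U_{h,K}$ consist of the points $x\in C_k$, with $k\le K$, such that $(h,k,a)$ is possible whenever $\mu(a|x)>0$.

If $(h,k,a)$ is not possible, then $\mathbb E[\mathbf 1\{x_h\in C_k\}\mu(a|x_h)]=0$. So $U_{h,K}$ differs from $C_1\cup\dots\cup C_K$ by a set that $x_h$ visits with probability zero. This proves both claims about $\Pr(x_h\in U_{h,K})$.

Almost surely, each possible triple eventually occurs in the data, and only finitely many have $k\le K$. Once these have occurred, every action with $\mu(a|x)>0$ is eligible at every $x\in U_{h,K}$. Overlap then gives $\pi(A_h(x)|x)=1$. ∎

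### A.4 Proof of Corollary 1

Since $\Pi$ is finite, convergence of the value in probability means that the output is optimal with probability tending to one. This requires a feasible optimal policy. Conversely, by Theorem 1, almost surely for large $n$ the output is optimal whenever a feasible optimal policy exists.

If $\mathcal X$ is totally bounded, take the $K$ from the last sentence of Lemma 1. Almost surely every logged $x_h^{(i)}$ lies in $U_{h,K}$, so eventually (3) holds for all $\pi\in\Pi$. ∎

### A.5 Proof of Theorem 2

Let $G=\prod_h1/\mu(a_h|x_h)$. Given the history up to $x_h$, the $h$-th factor has mean at most $|\mathcal A|$, so $\mathbb E[G]\le|\mathcal A|^H$. Let $F_K$ be the set of trajectories with $G\le K$ and $x_h\in U_{h,K}$ for all $h$. By Lemma 1 and the integrability of $G$,

$$\varepsilon_K:=\mathbb E[G\,\mathbf 1\{\tau\notin F_K\}]\longrightarrow0\qquad(K\to\infty).$$

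Fix $\pi\in\Pi$ and $K$. Almost surely, for large $n$, we have $M\ge K$ and $\pi_h^{\mathcal D}=\pi$ on $U_{h,K}$ for every $h$.

*Selection.* Let $w_i$ now be the truncated weight of $\pi^{\mathcal D}$, while $W_i$ remains the untruncated weight of $\pi$. Both lie in $[0,G_i]$, and $w_i=W_i\le K$ whenever $\tau_i\in F_K$. Hence (6) holds with

$$T=\sum_iG_i\mathbf 1\{\tau_i\notin F_K\},$$

and $T/n\to\varepsilon_K$ almost surely. The argument of Section A.1 now applies to $J(\pi^{\mathcal D})$. It shows that, almost surely, $\tilde\pi$ is eventually the renormalization of an optimal policy.

*Value.* With $\mathcal D$ held fixed, the laws of a fresh trajectory under $\pi$ and $\pi^{\mathcal D}$ agree on $F_K$, since the two policies agree at every context of such a trajectory. Both laws therefore give the complement the same probability. By (1), this probability is $\mathbb E[W\mathbf 1\{\tau\notin F_K\}]\le\varepsilon_K$. Thus $|v^{\pi^{\mathcal D}}-v^\pi|\le2B\varepsilon_K$ for large $n$.

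Letting $K\to\infty$ gives $v^{\pi^{\mathcal D}}\to v^\pi$ almost surely for each of the finitely many $\pi\in\Pi$. Together with the selection step, this proves $v^{\tilde\pi}\to v^\star$. ∎
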